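# Tower Bounds for Block-IPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Integer Programs (IPs) of the form $\min\{c^Tx \mid b'\le Ax\le b,\ \ell\le x\le u,\ x\in\mathbb Z^n\}$ with $\|A\|_\infty\le\Delta$, where the non-zero pattern of $A$ belongs to a class closed under taking subgraphs. For every such class we determine the Graver complexity of the matrices $(A\ {-I})$, up to the exponent of $\Delta$. Either it admits no bound independent of the dimension, or it is a tower of exactly $h$ exponentials with $\Delta^{\Theta(1)}$ on top. The height $h$ is characterized by excluded trees. Tree-fold IPs have height $0$, two-stage and multistage stochastic IPs have height $1$, and every larger height occurs.

IPs of height $h$ are solvable in time given by such a tower times a fixed polynomial in the input size. Unless FPT = W[1], no algorithm of this form that covers all classes of height $h\ge1$ can use a lower tower.

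We also show that totally unimodular IPs with parity constraints are fixed parameter tractable in the incidence treedepth $d$. Under the same assumption, their optimal parameter dependency is a tower of height $(\frac12\pm o(1))d$. Hence this problem, although in NP, has no elementary fpt-algorithm.

## 1 Introduction

A bakery chain orders its flour on Sunday, without knowing the weather of the coming week. Once the weather is known, the sacks are divided among the branches. Each branch is then committed to its share before it knows its customers, and only later divides that share among its ovens. Committing and dividing thus take turns, which raises the following question.

> How much harder does planning become with each further round?

### 1.1 Integer Programming

A commitment is a variable that appears in the constraints of many scenarios. A division is a constraint $x=w_1+\dots+w_p$ that involves many variables. Together with capacities and costs, they lead to an Integer Program (IP)

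$$\min\{\,c^Tx \mid b'\le Ax\le b,\ \ell\le x\le u,\ x\in\mathbb Z^n\,\}. \tag{1}$$

All data are integral and finite. We write $|I|$ for the encoding length and assume $\|A\|_\infty\le\Delta$ with $\Delta\ge2$.

Problem (1) optimizes over the points in a box of the lattice $L(A):=\{(x,Ax)\mid x\in\mathbb Z^n\}$. This lattice is the integer kernel of $(A\ {-I})$. Its *Graver elements* are the non-zero elements that are not a sign-compatible sum of two non-zero elements. They are the steps of augmentation algorithms. Bounds on their size that are independent of the dimension are the main source of fixed parameter tractable (fpt) algorithms for block-structured IPs.

Two kinds of such bounds are classical.

- For $n$-fold and tree-fold matrices, the bound is polynomial in $\Delta$ [10].
- For two-stage stochastic matrices, a bound exists by Hemmecke and Schultz [15]. Klein [20] made it explicit and showed that it must be exponential in $\Delta$. Jansen, Klein and Reuter [18] improved it to $3^{\mathcal O(s^s(2r\Delta+1)^{rs})}$ for $s$ first-stage variables and $r$ rows per scenario; see also Cslovjecsek et al. [7].

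For multistage matrices, Klein's argument adds one exponential per stage. Klein and Reuter [21] showed that this tower collapses to a single exponential in a power of $\Delta$.

### 1.2 Alternating Block-IPs

Each of these results treats one block structure, in which either divisions or commitments are nested. We ask the question for all structures at once.

> How large is the Graver complexity of a given block structure, and does the tower always collapse?

The *pattern* of $A$ is its incidence graph. Its vertices are the rows and columns, and its edges are the non-zero entries. A *structure* is a class $\mathcal C$ of patterns that contains an edge and is closed under taking subgraphs and under renaming rows or columns. Its *Graver complexity* $g_{\mathcal C}(\Delta)$ is the supremum of $\|g\|_\infty$ over all Graver elements $g$ of $L(A)$, where $A$ has its pattern in $\mathcal C$ and $\|A\|_\infty\le\Delta$.

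The answer involves paths and two further kinds of patterns. A *multiplier of order $k$* consists of a row and a column joined by $k$ internally disjoint paths. The *$k$-trees* are defined recursively.

- A $k$-tree of level $0$ is an edge, rooted at its row.
- A $k$-tree of level $i\ge1$ consists of $k$ disjoint $k$-trees of level $i-1$ and a new root, which is joined to their roots by $k$ otherwise disjoint paths. The new root is a column if $i$ is odd and a row if $i$ is even.

Call $\mathcal C$ *stable* if its paths have bounded length and its multipliers have bounded order. The *height* of a stable structure is the largest $h\ge1$ such that it contains a $k$-tree of level $2h-1$ for every $k$. The height is $0$ if there is no such $h$. Let $\exp_0(y):=y$ and $\exp_{h+1}(y):=2^{\exp_h(y)}$.

**Theorem 1.** *If a structure $\mathcal C$ is not stable, then $g_{\mathcal C}(\Delta)=\infty$ for all $\Delta\ge2$. If $\mathcal C$ is stable of height $h$, then there is a constant $\alpha$ such that for all sufficiently large $\Delta$*

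$$\exp_h(\Delta^{1/4})\le g_{\mathcal C}(\Delta)\le\exp_h(\Delta^{\alpha}).$$

For fixed block sizes, tree-fold patterns have columns of bounded degree, and their height is $0$. Multistage patterns have rows of bounded degree, and their height is $1$. These are the first two levels of an infinite hierarchy. Indeed, consider the $k$-trees of level $2h-1$, for all $k$, whose connecting paths are single edges. Their subgraphs form a stable structure of height $h$.

We do not optimize the exponent $\alpha$. If the slack columns are omitted and only the kernel of $A$ is considered, our bounds determine the height up to one (Remark 1).

The height also governs the running time. Let $\mathcal C(h,k)$ consist of the patterns of treedepth at most $k$ that contain no multiplier of order $k$ and no $k$-tree of level $2h+1$. Every stable structure of height at most $h$ lies in some $\mathcal C(h,k)$. In the following, the exponent in $|I|^{\mathcal O(1)}$ never depends on $k$, $d$ or $\Delta$.

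**Theorem 2.** *IPs with pattern in $\mathcal C(h,k)$ can be solved in time $\exp_h(\Delta^{\alpha(k)})\cdot|I|^{\mathcal O(1)}$ for an elementary function $\alpha$. For each fixed $h\ge1$, they cannot be solved in time $f(k)\cdot\exp_h(\Delta^{1/4})\cdot|I|^{\mathcal O(1)}$ for any computable $f$, unless FPT = W[1].*

The whole hierarchy appears within one problem with a single standard parameter. A *parity TU program* is an IP (1) in which $A$ is totally unimodular and some specified variables must be even. Let $\operatorname{tow}(y):=\exp_{\lfloor y\rfloor}(1)$.

**Theorem 3.** *Parity TU programs whose pattern has treedepth $d$ can be solved in time $\operatorname{tow}(d/2+\mathcal O(\log^*d))\cdot|I|^{\mathcal O(1)}$. For every $0<\varepsilon<\frac12$, their feasibility cannot be decided in time $\operatorname{tow}((\frac12-\varepsilon)d)\cdot|I|^{\mathcal O(1)}$, unless FPT = W[1].*

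### 1.3 Further Related Work

#### 1.3.1 Block-structured IPs

IPs are fpt in $\Delta$ together with the primal or the dual treedepth [23, 11]. Briański et al. [3] ask to what extent these two parameters capture tractability. Eiben et al. [9] showed that bounded treedepth of the pattern does not suffice. Their reduction simulates large coefficients by the gadget that we call a multiplier.

The structure of $4$-block IPs is not stable, and their Graver elements grow with the dimension [4]. They were recently shown to be fpt by other methods [22, 19].

Briański et al. [2] characterized the matrices whose Graver elements have bounded $\ell_1$-norm. Up to row operations, these are the tree-fold matrices with bounded entries. Totally unimodular IPs with a single parity constraint are solvable in polynomial time [1].

#### 1.3.2 Lower Bounds on the Parameter Dependency

Under the Exponential Time Hypothesis, two-stage IPs need a double exponential parameter dependency [17], and multistage IPs need a triple exponential one [16]. To our knowledge, the latter was the largest such bound for an fpt class of IPs. Foucaud et al. [12] proved double exponential bounds for graph problems in NP.

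Non-elementary bounds are known for model checking by Frick and Grohe [13]. From their work we take the idea of describing numbers up to $N$ with a parameter that grows only with $\log^*N$. For background on FPT and W[1], see [8].

## 2 Preliminaries

We begin with two facts on divisibility. The first is used for the upper bounds, as in [18], and the second for the lower bounds.

**Lemma 1** (Hanson [14])**.** *For every integer $H\ge1$ we have $\operatorname{lcm}(1,\dots,H)\le3^H$.*

**Lemma 2.** *There is an integer $\tau\ge64$ with the following property. For all integers $t\ge\tau$ and $0<x<w\le8^t$, some $m\in\{2,\dots,t^3\}$ is coprime to $w$ and divides neither $x$ nor $w-x$.*

*Proof.* By Chebyshev's estimate, the product of the primes up to $t^{3/2}$ is $2^{\Omega(t^{3/2})}$. For large $t$ it exceeds $64^t\ge w^2$. Hence there are primes $p,q\le t^{3/2}$, possibly equal, with $p\nmid wx$ and $q\nmid w(w-x)$. Take $m=pq$. □

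### 2.1 Elimination Trees

For a vertex set $K$ of a pattern $G$, let $N(K)$ be its set of neighbors outside $K$.

An *elimination forest* of $G$ has connected vertex sets as *nodes*. Its roots are the components of $G$. Every node $K$ has a chosen *top* $v(K)\in K$, and its children are the components of $K-v(K)$. The *depth* of the forest is the largest number of nodes on a path from a root to a leaf. The *treedepth* of $G$ is the least possible depth.

In a forest of depth $d$, every node $K$ has the following properties.

- The set $N(K)$ consists of tops of proper ancestors, so $|N(K)|<d$.
- Every child of $K$ is adjacent to $v(K)$ and is a component of $G-(N(K)\cup\{v(K)\})$.

The treedepth is at most the number of vertices of a longest path. Conversely, paths in a graph of treedepth $d$ have fewer than $2^d$ vertices [24]. An optimal forest can be computed in time $2^{\mathcal O(d^2)}|V(G)|$ [25].

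**Definition 1.** *A pattern $G$ is* $k$-thin *if, for every vertex set $S$, every row $\rho\in S$ and every column $q\in S$, at most $k$ components of $G-S$ are adjacent to both $\rho$ and $q$. A node $K$ is* mixed *if $N(K)$ contains both a row and a column.*

A mixed child of $K$ is adjacent to $v(K)$ and to a vertex of $N(K)$ of the other kind. This gives the following bound.

**Observation 1.** *In an elimination forest of depth $d$ of a $k$-thin pattern, every node has at most $kd$ mixed children.*

**Lemma 3.** *A pattern without a multiplier of order $k$ is $k$-thin. The pattern of a totally unimodular matrix is $2$-thin.*

*Proof.* Each component adjacent to both $\rho$ and $q$ provides a path between them. This proves the first statement.

Now let $A$ be totally unimodular, and suppose that there are three such components. In the $i$-th component choose a shortest path $P_i$ from a neighbor of $\rho$ to a neighbor of $q$. This path is induced. Only its first vertex is adjacent to $\rho$, and only its last vertex is adjacent to $q$.

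The submatrix on $P_i$ is square and triangular with diagonal entries $\pm1$. Solving the homogeneous equations of its rows expresses each of its columns as $\pm x_q$. Hence, by the Schur complement formula, there are signs $\epsilon_1,\epsilon_2,\epsilon_3$ with the following property. For each $J\subseteq\{1,2,3\}$, the submatrix on $\rho$, $q$ and the paths $P_i$ with $i\in J$ has determinant

$$\pm\Big(A_{\rho q}+\sum_{i\in J}\epsilon_i\Big).$$

The expression in parentheses takes four different values. They cannot all lie in $\{-1,0,1\}$. □

### 2.2 Indecomposable Elements

Write $y\sqsubseteq z$ if every $y_i$ lies between $0$ and $z_i$. A non-zero element $z$ of a lattice $L\subseteq\mathbb Z^V$ is *indecomposable* if $0$ and $z$ are the only $y\in L$ with $y\sqsubseteq z$. Every $z\in L$ is a sum of indecomposable elements $y\sqsubseteq z$. The indecomposable elements of a direct sum of lattices are those of the summands.

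**Lemma 4** (Eisenbrand, Hunkenschröder, Klein [10])**.** *If an integer matrix has $q$ rows and entries bounded by $W$, then the indecomposable elements of its integer kernel have $\ell_1$-norm at most $(2qW+1)^q$.*

**Corollary 1.** *Let $L$ be a lattice and $E$ an integer matrix with $q$ rows. Suppose that $\|Ey\|_\infty\le W$ for all indecomposable $y\in L$. Then every indecomposable element of $\{z\in L\mid Ez=0\}$ is a sum of at most $(2qW+1)^q$ indecomposable elements of $L$.*

*Proof.* Write the element as a sign-compatible sum $y^{(1)}+\dots+y^{(p)}$ of indecomposable elements of $L$. The all-ones vector is indecomposable in the integer kernel of $(Ey^{(1)},\dots,Ey^{(p)})$. Apply Lemma 4. □

### 2.3 Graver Elements and Augmentation Algorithms

We index the vectors of $L(A)$ by the vertices of the pattern. Thus $z\in L(A)$ means that every row $\rho$ satisfies its *equation* $z_\rho=\sum_jA_{\rho j}z_j$. The *load* of a vector is

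$$\|z\|_A:=\max\Big\{\|z\|_\infty,\ \max_{\rho}\sum_{j:\,A_{\rho j}\ne0}|z_j|\Big\}.$$

Missing coordinates are read as zero. The load is a norm, and it does not increase when coordinates are dropped.

The next lemma is the usual augmentation scheme [23, 11], stated in terms of the load.

**Lemma 5.** *Let the pattern of $A$ have treedepth $d$, and let a bound $\Gamma$ on the load of all Graver elements be given. Then (1) can be solved in time $2^{\mathcal O(d^2)}(\Delta\Gamma)^{\mathcal O(d)}|I|^{\mathcal O(1)}$.*

*Proof.* We show how to minimize an integer-valued separable convex function over the points of $L(A)$ in a box, given a starting point. This is applied twice. First we minimize the $\ell_1$-distance to the box of (1), starting from $0$ in a larger box. If the distance reaches zero, we then minimize $c^Tx$.

Let $z$ be the current point and $z^*$ an optimum. By the integer Carathéodory theorem [5], $z^*-z$ is a sign-compatible combination of at most $2n$ Graver elements with positive integer coefficients. By separable convexity, one of these terms alone closes a fraction $1/(2n)$ of the optimality gap. Rounding its coefficient down to a power of two keeps at least half of this gain.

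Hence polynomially many rounds suffice, provided we can solve the following task for each power of two $\lambda$ up to the width of the box: find a feasible step $\lambda y$ with $y\in L(A)$ that is at least as good as every such step with $\|y\|_A\le\Gamma$.

We use dynamic programming over an elimination forest. A state of a node $K$ specifies

- the values $y_j\in[-\Gamma,\Gamma]$ of the columns in $N(K)$, and
- the contribution, in $[-\Delta\Gamma,\Delta\Gamma]$, of the columns of $K$ to each row in $N(K)$.

For each state we store a cheapest assignment found for $K$ that satisfies the equations and bounds in $K$. To compute it, enumerate $y_{v(K)}\in[-\Gamma,\Gamma]$. Then merge the children one at a time, keeping the partial sums of the rows in $N(K)\cup\{v(K)\}$. For a vector of load at most $\Gamma$, all partial sums stay in $[-\Delta\Gamma,\Delta\Gamma]$, so no such vector is missed. Each merge takes $(\Delta\Gamma)^{\mathcal O(d)}$ operations. □

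## 3 Alternating Block-IPs

We first assign ranks to the nodes of an elimination forest. The rank counts how often branching at columns and branching at rows alternate. We then show that two ranks cost one exponential, however many levels of the forest they occupy. Finally, we construct Graver elements that match this bound and use them for the hardness results.

### 3.1 Ranks

Fix an integer $k\ge1$ and an elimination forest of depth $d$.

**Definition 2.** *A node with one vertex has* rank $-1$. *For any other node $K$, let $i$ be the largest rank of a child. The rank of $K$ is $i+1$ in each of the following cases, and it is $i$ otherwise:*

1. *$i=-1$;*
2. *$i\ge0$ is even, $v(K)$ is a column, and more than $k$ children have rank $i$;*
3. *$i\ge1$ is odd, $v(K)$ is a row, and more than $k$ children have rank $i$.*

Ranks do not increase towards the leaves, and they are at most $d-2$.

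**Lemma 6.** *If the pattern contains no $k$-tree of level $2h+1$, then all ranks are at most $2h$.*

*Proof.* A $k$-tree contains $k$-trees of all lower levels. It therefore suffices to prove the following.

*Claim:* Let $K$ have rank $i\ge0$ and let $w\in K$, where $w$ is a row if $i=0$. Then $K$ contains a $k$-tree of level $i$, together with a path from $w$ that meets this tree exactly in its root.

*Proof of the claim:* For $i=0$, take any edge of $K$ at $w$ and the trivial path.

For $i\ge1$, let $K'\subseteq K$ be a minimal node of rank $i$. Its top $v'$ is a column if $i$ is odd and a row if $i$ is even. Moreover, $K'$ has at least $k+1$ children of rank $i-1$.

Follow a path in $K$ from $w$ until it first meets $K'$. If it meets $K'$ in a child, continue within that child to $v'$. The resulting path avoids $k$ children of rank $i-1$. Apply the induction hypothesis to each of these children, starting at a neighbor of $v'$. For $i=1$ this neighbor is a row, as required. Together with $v'$ we obtain a $k$-tree of level $i$. ◁ □

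### 3.2 A Bound for a Single Layer

The following lemma costs only one exponential. For matrices of bounded primal treedepth, a bound of this type is due to Klein and Reuter [21]. We need to allow a very large number $N$ of non-zero entries per row, so it is essential that $N$ enters only as a factor. The proof combines the least common multiple of determinants, as used in [18], with a sensitivity argument in the spirit of Cook et al. [6].

**Lemma 7.** *Let $M$ be an integer matrix with entries bounded by $B\ge1$, whose pattern has treedepth at most $d+1$. Suppose that for each row, the columns that are non-zero in this row number at most $N\ge1$ and span a space of dimension at most $D\ge2$. Put $\sigma:=D^{2^d}$ and $H:=(\sigma B)^\sigma$. Then every indecomposable $g\in\ker_{\mathbb Z}(M)$ satisfies*

$$\|g\|_\infty\le NB^2H^2\,3^H.$$

*Proof.* We start with square subsystems.

*Claim:* Let $M_{I,J}$ be a non-singular submatrix, and let $M_{I,J}\,x=b$ with $b$ integral. Then each $x_j$ has denominator at most $H$ and satisfies $|x_j|\le H\|b\|_\infty$.

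*Proof of the claim:* Choose a perfect matching between $I$ and $J$ along non-zero entries. Draw an arc $j\to j'$ on $J$ if column $j'$ is non-zero in the row matched to $j$. The columns in $J$ are linearly independent, so all out-degrees are at most $D$. A directed path on $p$ columns gives a path on $2p$ vertices in the pattern, and hence $p<2^d$. Therefore the set $J'$ reachable from $j$ has at most $\sigma$ elements.

The rows $I'$ matched to $J'$ vanish on $J\setminus J'$. Thus $M_{I,J}$ is block triangular, $M_{I',J'}$ is non-singular, and $M_{I',J'}\,x_{J'}=b_{I'}$. Cramer's rule gives the claim. ◁

Let $C:=3^HHB$. Consider a non-zero kernel vector of minimal support, scaled so that one coordinate equals $1$. Its other non-zero coordinates solve a system as in the claim with $\|b\|_\infty\le B$. Multiplying by $\operatorname{lcm}(1,\dots,H)$ makes the vector integral. By Lemma 1, its entries are then bounded by $C$.

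Now let $g$ be indecomposable. We may assume $g\ge0$, by changing signs of columns, and also $\|g\|_\infty>C$. Let $S:=\{j\mid g_j<C\}$ and

$$Q:=\{z\ge0\mid Mz=0,\ z_S=g_S\}.$$

Suppose that the polyhedron $Q$ is unbounded. An extreme ray of its recession cone is spanned by a kernel vector of minimal support. Hence there is an integral kernel vector $y\ne0$ with $y\ge0$, $y_S=0$ and $\|y\|_\infty\le C$. Then $y\sqsubseteq g$ and $y\ne g$, a contradiction.

So $Q$ is a polytope containing $g$, and it suffices to bound its vertices. For a vertex $z$, the columns in $J:=\operatorname{supp}(z)\setminus S$ are linearly independent. For suitable rows $I$ we obtain the non-singular system

$$M_{I,J}\,z_J=-M_{I,S}\,g_S.$$

Its right-hand side is bounded by $NBC$. The claim yields $\|z\|_\infty\le HNBC$. □

### 3.3 A Bound on Graver Elements

In this section the pattern of $A$ is $k$-thin and has an elimination forest of depth $d$. The letter $\alpha$ denotes positive integers that are bounded by elementary functions of $d$ and $k$. Its value may change between statements.

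For a vertex set $K$, let $X(K)$ be the set of columns in $N(K)$. Let $L(K)$ be the lattice of integer vectors indexed by $K\cup X(K)$ that satisfy the equations of the rows in $K$. Let $\gamma(K)$ be the maximum of $\Delta$ and the loads of the indecomposable elements of $L(K)$. Rows outside $K$ impose no equation, but they do count for the load.

**Lemma 8.** *Let $K$ be a node whose top is a column, and let $U$ be the union of its children of rank at most $2h-1$.*

1. *If $h=0$, then $\gamma(U)\le\Delta^\alpha$.*
2. *If $h\ge1$ and $\Gamma\ge\Delta$ bounds $\gamma$ on all nodes of rank at most $2h-2$, then $\gamma(U)\le2^{\Gamma^\alpha}$.*

*Proof.* For $h=0$, the set $U$ consists of single rows on the at most $d$ columns of $X(U)$. Each orthant meets the span of $L(U)$ in a cone of dimension at most $d$. By Cramer's rule, the extreme rays of this cone have generators in $L(U)$ with entries bounded by $(d\Delta)^d$. By Carathéodory's theorem, an indecomposable element is a non-negative combination of at most $d$ of these generators. No coefficient exceeds $1$, since otherwise a generator could be split off; compare [18, Lemma 12]. Hence the load is at most $d^2(d\Delta)^d$.

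Now let $h\ge1$. We classify nodes inside $U$ from the top down. The children of $K$ that lie in $U$ are *inner*. A child $F$ of an inner node $P$ is *outer* if

- $v(P)$ is a row,
- $F$ is not mixed, and
- $F$ has rank at most $2h-2$.

All other children of inner nodes are inner. The set $U$ is partitioned into the outer nodes and the tops of the inner nodes. We call these tops *inner rows* and *inner columns*.

For an inner node $P$, let $R(P)$ be the set of rows in $N(P)\cup\{v(P)\}$. Then $|R(P)|\le d$. An outer child $F$ of $P$ is adjacent to the row $v(P)$ and is not mixed. Hence $N(F)\subseteq R(P)$.

*Claim:* Let $\rho$ be an inner row or a row in $N(U)$. Then at most $\delta:=(k(d+1))^d$ inner nodes $P$ satisfy $\rho\in R(P)$.

*Proof of the claim:* Let $P_0$ be the node with top $\rho$ if $\rho$ is inner, and let $P_0:=K$ otherwise. Together with $P_0$, the nodes in question form a subtree rooted at $P_0$. Consider a node $P$ of this subtree.

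If $v(P)$ is a column, then the children of $P$ in the subtree are adjacent to both $v(P)$ and $\rho$. By thinness there are at most $k$ of them.

If $v(P)$ is a row, then each inner child is mixed or has rank $2h-1$. There are at most $kd$ mixed children by Observation 1. There are at most $k$ children of rank $2h-1$, since otherwise $P$ would have rank $2h$.

The subtree has depth at most $d$, so the claim follows. ◁

Let $z\in L(U)$ be indecomposable. For every outer node $F$, write $z|_F\in L(F)$ as a sign-compatible sum of indecomposable elements, which we call *pieces*. Each piece has load at most $\Gamma$. If $P$ is the parent of $F$, the *effect* of a piece is the vector of its contributions to the rows in $R(P)$. The entries of an effect are bounded by $B:=\Delta\Gamma$.

We now replace the pieces by counting variables. Define a matrix $M$ whose rows are the equations of the inner rows, with two kinds of columns.

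- There is an *ordinary* column for each coordinate of $z$ outside the outer nodes. This includes the coordinates of the inner rows.
- For each inner node $P$ and each integer vector $a\in[-B,B]^{R(P)}$, there is a column $(P,a)$. It has entry $a_\rho$ in each inner row $\rho\in R(P)$ and is zero elsewhere.

Let $\hat z$ agree with $z$ on the ordinary columns. Let $\hat z_{(P,a)}$ be the number of pieces with effect $a$ in the outer children of $P$. Then $M\hat z=0$ and $\hat z\ne0$. A decomposition of $\hat z$ would give a decomposition of $z$, by distributing the pieces accordingly. Hence $\hat z$ is indecomposable.

We check the assumptions of Lemma 7. The pattern of $M$ has treedepth at most $d+1$: keep the given elimination order, and attach the columns $(P,a)$ and the column of a row coordinate $z_{v(P)}$ as leaves below $v(P)$.

By the claim, a row of $M$ meets at most $d+\delta+1$ ordinary columns. These are tops of ancestors, tops of nodes counted in the claim, and the row's own coordinate. The row also meets columns $(P,a)$ for at most $\delta$ nodes $P$. For each $P$, these columns number at most $(3B)^d$ and span a space of dimension at most $d$. Thus Lemma 7 applies with

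$$D=(d+1)(\delta+1)\quad\text{and}\quad N=d+\delta+1+\delta(3B)^d.$$

Since $B\le\Gamma^2$, it gives $T:=\|\hat z\|_\infty\le2^{\Gamma^\alpha}$.

It remains to bound the load of $z$. The outer children of one inner node hold at most $(3B)^dT$ pieces.

- A coordinate or a row inside an outer node therefore accounts for at most $\Gamma(3B)^dT$.
- All other coordinates are at most $T$ in absolute value.
- By the claim, an inner row or a row in $N(U)$ accounts for at most $(d+\delta)T+\delta\Gamma(3B)^dT$.
- Any remaining row meets $U\cup X(U)$ only in $X(U)$ and accounts for at most $dT$.

Increasing $\alpha$ completes the proof. □

**Theorem 4.** *If the pattern of $A$ is $k$-thin and has an elimination forest of depth $d$ with all ranks at most $2h$, then every Graver element of $L(A)$ has load at most $\exp_h(\Delta^\alpha)$.*

*Proof.* Since ranks are at most $d-2$, we may assume $h\le d$. For $0\le i\le h$, let $\Gamma_i$ be the maximum of $\gamma$ over the nodes of rank at most $2i$. Consider such a node $K$ with top $v$. We split $K-v$ into *parts*.

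- If $v$ is a row, the parts are the children of $K$. Only the mixed children have neighboring columns, and there are at most $kd$ of them.
- If $v$ is a column, at most $k$ children have rank $2i$. Each of them is a part, and the union $U$ of all other children is one more part.

Form the direct sum of $\mathbb Z^{X(K)\cup\{v\}}$ and the lattices $L(Y)$ of all parts $Y$. Here each part has its own copies of the columns in $X(Y)$. The lattice $L(K)$ arises from this sum by equating all copies with their originals and, if $v$ is a row, imposing the equation of $v$. These are at most $q:=(k+1)d^2+1$ equations.

Let $\gamma'\ge\Delta$ bound $\gamma(Y)$ for all parts. Each equation takes a value of magnitude at most $\Delta\gamma'$ on each indecomposable element of the direct sum. By Corollary 1,

$$\gamma(K)\le\gamma'\,(2q\Delta\gamma'+1)^q\le(\gamma')^{\alpha}.$$

Every part is either a child of rank at most $2i$ or a set $U$ covered by Lemma 8. Applying the inequality along the at most $d$ levels of the forest gives, for a common $\alpha$,

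$$\Gamma_0\le\Delta^\alpha\quad\text{and}\quad\Gamma_i\le2^{\Gamma_{i-1}^\alpha}\quad(i\ge1).$$

For $y\ge2$ and integers $a\ge1$ we have $ay\le y^a$. By induction on $i$, this implies

$$\exp_i(y)^a\le\exp_i(y^a). \tag{2}$$

Thus $\Gamma_h\le\exp_h(\Delta^{\alpha^{h+1}})$, and $\alpha^{h+1}\le\alpha^{d+1}$ is elementary. Finally, $L(A)$ is the direct sum of the lattices $L(K)$ over the roots $K$. □

### 3.4 Switches

We turn to the lower bounds.

**Definition 3.** *A* switch of weight $w\ge1$ *consists of a matrix $A$, a distinguished* root *column, and a Graver element $g\in L(A)$ with value $w$ at the root.*

The bounds $z\sqsubseteq g$ turn a switch into an IP with exactly two solutions. We call the solution $0$ *off* and the solution $g$ *on*.

Klein's lower bound [20] takes a least common multiple of determinants. For bounded depth, our constructions obtain much larger moduli from a different source. A row that adds many switches of weight $m$ behaves like a coefficient $m$. To iterate this, we need switches of every weight in a range. There are two ways to start.

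**Lemma 9.**

1. *Let $t\ge\tau$ and $1\le w\le8^t$. There is a switch of weight $w$ with entries bounded by $t^3$. Its pattern consists of the root and at most $t^3$ adjacent rows, each with one private column.*
2. *For every $w\ge1$ there is a switch of weight $w$ on $3w$ vertices. Its matrix arises from a totally unimodular matrix by doubling some columns other than the root.*

*Proof.* For the first statement, consider each $m\in\{2,\dots,t^3\}$ that is coprime to $w$. Choose $0<a_m<m$ with $a_mw\equiv1\pmod m$, and add the row $a_mx-my_m$. Let $g$ have $x=w$ and $y_m=(a_mw-1)/m$, so that every row has value $1$.

Let $z\sqsubseteq g$ be a lattice element with root value $x$. Every row has value $0$ or $1$, so every chosen $m$ divides $x$ or $w-x$. By Lemma 2, $x\in\{0,w\}$. If $x=0$, then $-my_m\in\{0,1\}$ forces $z=0$. If $x=w$, the same argument gives $g-z=0$.

For the second statement, take the rows

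$$y_i+y_{i+1}-2p_i\quad(1\le i<w)\qquad\text{and}\qquad y_1+\dots+y_w-x.$$

After halving the columns $p_i$, this is an interval matrix extended by negated unit columns. Such a matrix is totally unimodular [26]. Let $g$ have $y_i=p_i=1$ and $x=w$, so that all rows have value $0$. In a lattice element $z\sqsubseteq g$, the $y_i$ lie in $\{0,1\}$ and have equal parity. Hence $z\in\{0,g\}$. □

**Lemma 10.** *Let $t\ge\tau$, and let switches of all weights up to $t^3$ be given. For every $1\le w\le8^t$ there is a switch of weight $w$ of the following form. A new root is adjacent to at most $t^3$ new rows. Each new row is adjacent to the roots of at most $w$ private copies of the given switches. All new entries are $\pm1$.*

*Proof.* For each $m\in\{2,\dots,t^3\}$ coprime to $w$, take $\lfloor w/m\rfloor$ switches of weight $m$ and one switch of weight $w\bmod m$. These weights are positive and add up to $w$. Add a row that subtracts the roots of these switches from the new root $x$. Let $g$ have $x=w$ and all switches on, so that the new rows have value $0$.

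In a lattice element $z\sqsubseteq g$, each of the given switches is on or off. The row of $m$ therefore forces $x\equiv0$ or $x\equiv w\pmod m$. By Lemma 2, $x\in\{0,w\}$. In the first case all switches are off, and in the second case all are on. □

Call integers $t_0,\dots,t_h\ge\tau$ a *ladder* if $t_i=\lceil\log_2t_{i+1}\rceil$ for all $i<h$. In a ladder we have $t_{i+1}-1\ge2^{t_i-1}$, and hence

$$t_h>\exp_h(t_0-1). \tag{3}$$

**Corollary 2.** *For every ladder there are switches of weight $t_h$ of the following two types. They have at most $t_h^4$ vertices and can be constructed in time polynomial in $t_h$.*

1. *A* tree switch*, if $h\ge1$. Its entries are bounded by $t_0^3$. For large $k$, its pattern is a rooted subtree of the $k$-tree of level $2h-1$ whose connecting paths are edges.*
2. *A* parity switch*. Its matrix arises from a totally unimodular matrix by doubling some columns other than the root. Its treedepth is at most $2h+t_0^4$.*

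*Proof.* By induction on $i$, we construct switches of all weights up to $t_i^3$ on at most $t_i^4$ vertices. Note that $t_{i+1}^3\le8^{t_i}$. Tree switches start at $i=1$ with the first part of Lemma 9. Parity switches start at $i=0$ with the second part.

Lemma 10 leads from $i$ to $i+1$. It raises the treedepth by at most two. Since $t_i\ge64$, the number of vertices is at most

$$1+t_i^3(1+t_{i+1}^3t_i^4)\le3t_i^7t_{i+1}^3\le t_{i+1}^4.$$

It remains to check total unimodularity. This property is preserved when two patterns are glued at a single vertex. Indeed, a non-singular submatrix of the result is block triangular, with one diagonal block from each side. Lemma 10 only glues the given switches to a tree with entries $\pm1$. □

We can now prove the classification.

**Theorem 1.** *If a structure $\mathcal C$ is not stable, then $g_{\mathcal C}(\Delta)=\infty$ for all $\Delta\ge2$. If $\mathcal C$ is stable of height $h$, then there is a constant $\alpha$ such that for all sufficiently large $\Delta$*

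$$\exp_h(\Delta^{1/4})\le g_{\mathcal C}(\Delta)\le\exp_h(\Delta^{\alpha}).$$

*Proof.* An edge between a row and a column $x$ can be replaced by any path of odd length. The edge at the row keeps the original entry. Each new row is the difference of its two columns and gets value $0$. All new columns then copy $x$, and Graver elements remain Graver elements.

On a multiplier of order $k$, such copying paths make the row equal to $kx$. On a path with $p$ columns, rows $2x_i-x_{i+1}$ of value $0$ give $x_p=2^{p-1}x_1$. Setting $x=1$ or $x_1=1$ yields a Graver element with an entry $k$ or $2^{p-1}$, respectively. This proves the first statement.

Now let $\mathcal C$ be stable of height $h$. Then $\mathcal C\subseteq\mathcal C(h,k)$ for some $k$. The upper bound follows from Lemma 3, Lemma 6 and Theorem 4.

For $h=0$, the matrix $(\Delta)$ gives the lower bound. For $h\ge1$ and $\Delta\ge\tau^3$, use the ladder $t_i=\exp_i(\lfloor\Delta^{1/3}\rfloor)$. The structure contains $k$-trees of level $2h-1$ for every $k$. Hence it contains the pattern of the tree switch, with some edges replaced by odd paths. This gives $g_{\mathcal C}(\Delta)\ge t_h\ge\exp_h(\Delta^{1/4})$. □

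*Remark 1.* The indecomposable elements of $\ker_{\mathbb Z}(A)$ correspond to the Graver elements of $L(A)$ in which all rows have value $0$. The upper bound therefore applies to them. For $h\ge1$, one can start from the switches $x-wy=0$ with $w\le t_0^3$ and apply Lemma 10 only $h-1$ times. This gives such elements of size at least $\exp_{h-1}(\Delta^{1/4})$.

### 3.5 Bounds on the Running Time

Large Graver elements only limit augmentation algorithms. To limit all algorithms, we use switches to restrict a variable to an arbitrary set of values. We combine this with the standard encoding of the W[1]-hard Clique problem by a Sidon set.

Let a graph on the vertices $1,\dots,\nu$ and a clique size $\kappa$ be given. Put

$$s_a:=a+2\nu a^2\quad(1\le a\le\nu),\qquad R:=3\nu^3,\qquad w:=2R+1.$$

The *clique program* has variables $x_1,\dots,x_\kappa$, variables $y_1,\dots,y_\kappa$, and variables $y_{ij}$ for $1\le i<j\le\kappa$. All of them lie in $[-R,R]$. Its *core* consists of the constraints

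$$x_i-y_i=0\qquad\text{and}\qquad x_i-x_j-y_{ij}=0.$$

The *allowed* values of $y_i$ are the numbers $s_a$. The allowed values of $y_{ij}$ are the differences $s_a-s_b$ for adjacent vertices $a,b$.

For each $y$-variable and each value $e\in[-R,R]$ that is not allowed for it, add a private switch of weight $w$. Denote its root by $r$ and add the *exclusion row*

$$e-2R\le y-r\le e-1.$$

**Lemma 11.** *The clique program is feasible if and only if the graph has a clique of size $\kappa$.*

*Proof.* For $r=0$ the exclusion row says $y\in[e-2R,e-1]$. For $r=w$ it says $y\in[e+1,e+2R]$. Within $[-R,R]$, it therefore excludes exactly the value $e$.

For $a\ne b$, the number $s_a-s_b$ is non-zero and determines the pair $(a,b)$. Its residue modulo $2\nu$ gives $a-b$, and the remaining term gives $a^2-b^2$. Hence the feasible choices are exactly $x_i=s_{a_i}$ for pairwise adjacent vertices $a_1,\dots,a_\kappa$. □

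Inserting the two types of switches yields the remaining results stated in Section 1.

**Theorem 2.** *IPs with pattern in $\mathcal C(h,k)$ can be solved in time $\exp_h(\Delta^{\alpha(k)})\cdot|I|^{\mathcal O(1)}$ for an elementary function $\alpha$. For each fixed $h\ge1$, they cannot be solved in time $f(k)\cdot\exp_h(\Delta^{1/4})\cdot|I|^{\mathcal O(1)}$ for any computable $f$, unless FPT = W[1].*

*Proof.* Lemma 3, Lemma 6 and Theorem 4 bound the load of the Graver elements. The running time then follows from Lemma 5 and (2).

For the lower bound, fix $h\ge1$. After adding isolated vertices to the graph if necessary, there is a ladder with $t_h=w$. Build the clique program with tree switches. It has polynomial size, and its entries are bounded by $\Delta:=t_0^3$. Since $\Delta^{1/4}\le t_0-1$, inequality (3) gives $\exp_h(\Delta^{1/4})\le w$.

*Claim:* The pattern lies in $\mathcal C(h,k)$ for $k:=\kappa+2h+4$.

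*Proof of the claim:* Deleting $x_1,\dots,x_\kappa$ leaves a forest, which we root at the $y$-variables. A descending path in this forest has at most $2h+3$ vertices. At most $h-1$ of them are rows of degree greater than $3$, namely rows created by Lemma 10. Thus the treedepth is at most $k$. Also, any two vertices are joined by at most $\kappa+1<k$ internally disjoint paths.

Suppose that there is a $k$-tree of level $2h+1$. Its root is not an $x_i$, because these columns have degree $\kappa$. At most $\kappa$ of its branches contain some $x_i$, and at most one contains the parent of the root in the forest. So some branch consists entirely of descendants of the root. In this branch, a descending path passes through roots of the levels $2h,2h-2,\dots,2$. These are $h$ rows of degree at least $k>3$, a contradiction. ◁

An algorithm as in the statement would therefore solve Clique in time $f(\kappa+2h+4)\cdot\nu^{\mathcal O(1)}$. □

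**Theorem 3.** *Parity TU programs whose pattern has treedepth $d$ can be solved in time $\operatorname{tow}(d/2+\mathcal O(\log^*d))\cdot|I|^{\mathcal O(1)}$. For every $0<\varepsilon<\frac12$, their feasibility cannot be decided in time $\operatorname{tow}((\frac12-\varepsilon)d)\cdot|I|^{\mathcal O(1)}$, unless FPT = W[1].*

*Proof.* Substitute $x_j=2x_j'$ for every variable that must be even. This gives an IP (1) with $\Delta=2$ and the same pattern, which is $2$-thin by Lemma 3. All ranks are at most $d-2\le2\lfloor d/2\rfloor$. By Theorem 4, Lemma 5 and (2), the running time is

$$\exp_{\lfloor d/2\rfloor}(2^{\alpha(d)})\cdot|I|^{\mathcal O(1)}$$

for an elementary function $\alpha$. Since $2^{\alpha(d)}\le\operatorname{tow}(\log^*d+\mathcal O(1))$, the upper bound follows.

For the lower bound we may assume $w\ge\tau$. Take the longest ladder $t_0,\dots,t_h$ with $t_h=w$. Then $t_0<2^\tau$, and $\operatorname{tow}(h)\le w$ by (3). Build the clique program with parity switches, and replace each doubled column by a variable that must be even.

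The core is totally unimodular, since it is the transposed incidence matrix of a digraph extended by signed unit rows and columns. Everything else is attached by gluing at single vertices. We thus obtain a parity TU program of polynomial size. Eliminating first the $x_i$, then the $y$-variables and then the exclusion rows shows that its treedepth satisfies

$$d\le2h+\kappa+c_0$$

for an absolute constant $c_0$.

There are two cases.

- If $(\frac12-\varepsilon)d\le h$, then $\operatorname{tow}((\frac12-\varepsilon)d)\le w=\nu^{\mathcal O(1)}$.
- Otherwise $d\le(1-2\varepsilon)d+\kappa+c_0$, and hence $d\le(\kappa+c_0)/(2\varepsilon)$.

In both cases, an algorithm as in the statement solves Clique in time $f(\kappa)\cdot\nu^{\mathcal O(1)}$ for a computable function $f$. □
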